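# Near-optimal carbon re-planning for E-Trucks with a speed margin on recoverable networks

Claude

*Autonomous unpublished manuscript*

**An electric truck can cut its carbon footprint by charging where and when electricity is clean, but forecasts of clean electricity change during the trip. We study how to re-plan path, speed and charging under an arbitrarily correlated forecast process, given only a conditional simulator. Our model is discretized, has known travel times and energy use, and is recoverable: a diversion can be corrected in time proportional to its duration. If the truck can hurry by any fixed small fraction, an algorithm quasi-polynomial in the horizon and the number of truck states matches the best adaptive policy without that margin, up to any fixed error per time slot. The deadline and battery limits hold in every scenario. The result extends, with a fluctuation term, to fleets whose emissions are convex in their joint load. Without the margin, even trips with one charging stop can require exponentially many simulations and are PSPACE-hard to approximate.**

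The climate benefit of a long-haul electric truck (E-Truck) depends on how it is operated. Su, Lin and Chen [1] formulated the carbon footprint optimization (CFO) problem of choosing a path, speeds and charging sessions under a hard deadline. In their simulations, optimized operation raises the carbon reduction over diesel from 36% to 61%. Their algorithm and an earlier approximation scheme [2] both take future carbon intensities as known. Recent near-linear algorithms for the underlying restricted shortest path problem likewise assume known data [3].

A trip of several days, however, outlasts reliable forecasts. Ref. [1] suggests buffers and re-planning as a remedy, but does not analyze them. Solving the deterministic problem again after each update is not enough. It never assigns value to keeping two corridors open until it becomes clear which will have wind. The natural benchmark is the best *adaptive policy*, which anticipates future forecast updates.

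Existing methods do not approach this benchmark efficiently. E-Truck routing under uncertainty has been addressed by learning [4], and competitive algorithms for related carbon-aware allocation problems bound a worst-case ratio to the hindsight optimum [5]. Sampled scenario trees approach the adaptive optimum, but grow exponentially with the horizon [6, 7]. The closest results avoid this growth for optimal stopping [8], for stochastic packing [9], and for convex problems whose stages are coupled through the objective [10]. A truck's decisions are nonconvex and linked by hard constraints. One can relax them to a flow and penalize violations of flow conservation. But a violation in one slot can carry the truck across the network, so the penalty may have to grow with the horizon, and the bounds of ref. [10] become exponential again.

In this paper, we remove the exponential dependence on the horizon by means of a small speed margin, in the spirit of resource augmentation in scheduling [11]. Let $T$ be the number of time slots and $n$ the number of truck states. Carbon is measured in units of the largest footprint of a one-slot move. Our findings are as follows. (i) Suppose that a diversion of $D$ slots can be corrected in $\kappa D$ moves, and that each move can be shortened by a fraction $\delta$. Then a policy that is always feasible, with expected footprint within $\varepsilon T$ of the best unhurried adaptive policy, can be run in time
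$$\exp\!\big(O(\kappa^2\varepsilon^{-2}\delta^{-2}\log^5T\,\log n)\big).$$
The forecasts need not be independent, Markovian, smooth or low-dimensional. (ii) The guarantee extends to fleets with convex emissions. (iii) A factor $2^{\Omega(1/\delta)}$ is unavoidable, even for constant $\kappa$ and $\varepsilon$. To our knowledge, (i) is the first near-optimality guarantee for adaptive routing and charging under general forecasts that is subexponential in both $T$ and $n$.

**Paper Outline.** Results explains the ideas and Discussion their implications. Methods gives the model, algorithm, formal statements and limitations. All proofs are in the Supplementary Information.

## Results

### A nested-stage approach for re-planning under uncertain carbon intensity

Ref. [1] divides a trip into consecutive stages and prices the constraints that link them. We use *nested* stages: the whole trip, its halves, their halves, and so on down to single slots. Each stage carries a probability distribution over the truck's states at $O(\log T)$ checkpoints. The distribution may depend only on forecasts available in the stage's last slot. Disagreement between a stage and its halves is penalized in proportion to the stage's length.

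Repeated halving goes back to Savitch [12], and locally consistent distributions are familiar from lift-and-project relaxations [13]. Our main step is an online rounding rule for distributions that are only *approximately* consistent. The truck follows the two halves of a stage, and then corrects its state to agree with the stage as a whole. The states before and after the correction are both reachable from the state in which the stage began. The correction is therefore short compared with any longer stage, however large the network is. The truck makes up the lost time by hurrying.

### A small speed margin makes re-planning quasi-polynomial

The rounding rule shows that a penalty of $O(\kappa\log T/\delta)$ per slot of stage length pays for all corrections. For fixed $\kappa,\delta,\varepsilon$, polylogarithmically many rounds of multiplicative weights [14] then solve the penalized problem. Each update reads only four distributions, so those needed on the actual trip can be evaluated by recursive simulation. We take this on-demand evaluation from Cetin, Chen and Goldberg [9] and Zhang and Jaillet [10]. Together these steps give Theorem 2.

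The penalized problem remains convex when a fleet's own demand brings dirtier generators online. For $m$ trucks in $M$ grid regions, the expected excess over the best coordinated adaptive policy is at most $\varepsilon+\frac12\sqrt{M/m}$ per truck and slot (Corollary 1). The running time stays quasi-polynomial, although the fleet has up to $n^m$ joint states.

### Without the margin, one charging stop is already intractable

Ref. [1] observes that finding a feasible plan is difficult only under stringent deadlines. Under uncertainty, a tight deadline causes a more severe difficulty. In Theorem 1 all roads are two-way and identical, the truck stops once, and the only unknown affecting its footprint is which station will be clean. An adaptive policy reaches that station with certainty. Yet an algorithm needs exponentially many simulations to reach it with probability above one tenth.

Multistage stochastic programming is known to be PSPACE-hard when decisions affect the probabilities [15], and proof systems have been used before to show inapproximability of stochastic problems [16]. Here decisions do not affect the forecasts, and the forecasts do not affect the roads. The construction uses secret sharing [17] and the interactive proof for PSPACE [18, 19].

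## Discussion

On recoverable networks, a speed margin changes the complexity of re-planning. An exponential number of simulations is necessary without it, and a quasi-polynomial number suffices with it.

The rounding rule is also useful on its own. Lemmas 2 and 3 apply to any family of stage distributions, including learned ones. They produce a policy that respects the deadline and battery limits, with expected footprint at most the penalized objective. Whether polynomial time is possible for fixed $\kappa,\delta,\varepsilon$, and whether recoverability can be dropped, remain open.

## Methods

### System model

Time is divided into $T\ge2$ slots, where slot $t$ is $[t-1,t]$. The truck has $n\ge2$ *states*, each recording a location and a battery state of charge (SoC) in $[0,B]$. A *move* is an allowed ordered pair of states. It represents one slot of driving at some speed, waiting or charging. Speed limits, regenerative braking and nonlinear charging curves enter through the set of moves.

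A *plan* is a sequence $(z_0,\dots,z_T)$ of states, joined by moves, from a given initial state to a state at the destination. We assume that a plan exists. The number of charging stops is unrestricted.

A *scenario* $\omega=(\xi_1,\dots,\xi_{T+1})$ has an arbitrary finitely supported distribution, unaffected by the truck. The signal $\xi_t$ arrives at time $t-1$, and $\omega_t=(\xi_1,\dots,\xi_t)$ is the history. A move $e$ made in slot $t$ emits $c_t(e,\omega)\in[0,1]$. Given a history, a *simulator* returns an independent scenario conditioned on it, together with its costs. The benchmark is
$$\mathrm{OPT}=\min\ \mathbb E\sum_{t=1}^T c_t\big((z_{t-1},z_t),\omega\big),\tag{1}$$
over all plans in which each $z_t$ is a function of $\omega_t$.

A truck with *speed margin* $\delta$, where $1/\delta\ge2$ is an integer, makes moves back to back. Each lasts either $1$ or $1-\delta$, and in the latter case is *hurried*. A move causes the same change of state at either pace, so its energy use should be budgeted for the faster one. Each move is chosen from the signals received by its start. A move that does not coincide with a slot emits an arbitrary amount in $[0,1]$. A policy is *feasible* if it always ends at the destination by time $T$. Battery limits hold automatically, since only allowed moves are made.

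**Definition.** For $\kappa\ge1$, the model is *$\kappa$-recoverable* if the following holds. Whenever plans $z,z'$ satisfy $z_a=z'_a$ and $b>a$, some sequence of at most $\kappa(b-a)$ moves leads from $z'_b$ to $z_b$.

Motion on any undirected graph is 2-recoverable. For a truck with a battery, the following conditions suffice:

- The origin and destination are stations, and waiting and charging occur only at stations.
- Each uninterrupted driving leg of a plan has at most $R$ moves, and a fully charged truck can return from its end to its start in at most $R$ moves.
- At a station, any SoC can be reached from any other in at most $R$ moves, discarding surplus if necessary.

A move at a station is then undone in at most $R$ moves. A driving move is undone in at most $5R$: finish the leg, recharge, return, restore the departure SoC, and repeat the earlier part of the leg. Undoing one plan and following the other gives $\kappa=5R+1$. This depends on the length of a battery cycle, but not on the size of the network or the length of the trip.

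The first theorem shows why a margin is needed.

**Theorem 1.** *There are 4-recoverable instances with $T=5H$ and $n=H^{O(1)}$, with two-way roads and exactly one charging stop in every plan, for which the following hold. The truck may have no margin or any margin $\delta<1/(T+1)$.*

*(a) For every $H\ge1$ and every feasible algorithm making fewer than $2^H$ simulator calls, there is a scenario distribution with $\mathrm{OPT}=0$ on which its expected footprint is at least $0.18\,T$.*

*(b) It is PSPACE-hard to distinguish $\mathrm{OPT}=0$ from the case in which every feasible policy has expected footprint at least $0.18\,T$. This holds when the only randomness is a sequence of observed independent uniform draws, and the costs are an explicit polynomial-time function of them.*

For $\delta\le1/7$, taking $H=\lfloor(1/\delta-2)/5\rfloor$ shows that error $T/6$ requires $2^{\Omega(1/\delta)}$ calls.

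### A nested-stage problem formulation

The *stages* form a binary tree with root $[0,T]$. A stage $I=[a,b]$ of length $|I|=b-a\ge2$ is *internal*. Its children are $I^-=[a,\tau]$ and $I^+=[\tau,b]$, where $\tau=\lfloor(a+b)/2\rfloor$. The leaves are the slots, and the height is $L=\lceil\log_2T\rceil$.

Let $\mathcal A(I)$ be the set of left endpoints of $I$ and its ancestors. The *checkpoints* of $I$ are $\mathcal C(I)=\mathcal A(I)\cup\{b\}$. Then
$$\mathcal A(I^-)=\mathcal A(I),\qquad \mathcal A(I^+)=\mathcal C(I^-),\qquad \mathcal C(I^+)=\mathcal C(I)\cup\{\tau\}.\tag{2}$$
Let $Z_I$ be the set of restrictions of plans to $\mathcal C(I)$. Since $z_0$ is fixed, $|Z_I|\le n^{L+1}$.

A *profile* $y$ assigns a distribution $y_I(h)$ on $Z_I$ to each stage $I=[a,b]$ and each value $h$ of $\omega_b$. When the scenario is fixed, we write $y_I$ for $y_I(\omega_b)$. Write $y|_{\mathcal C}$ for a marginal and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. The *defect* of an internal stage is
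$$\Delta_I=\mathrm{TV}\big(y_{I^+}|_{\mathcal C(I^-)},\,y_{I^-}\big)+\mathrm{TV}\big(y_{I^+}|_{\mathcal C(I)},\,y_I\big).\tag{3}$$

A tuple in $Z_{[t-1,t]}$ specifies a move, so $c_t(\cdot,\omega)$ is a function on this set. With $\Lambda=7\kappa L/\delta$, define
$$D(y,\omega)=\sum_{I\text{ internal}}|I|\Delta_I,\qquad f(y,\omega)=\sum_{t=1}^T\big\langle c_t(\cdot,\omega),y_{[t-1,t]}\big\rangle+\Lambda D(y,\omega).\tag{4}$$
We minimize the convex function $F(y)=\mathbb E f(y,\omega)$. An optimal policy in (1) gives a profile $y^*$ of point masses with no defects, so $F(y^*)=\mathrm{OPT}$.

### A quasi-polynomial algorithm with performance guarantees

Let $g(y,\omega)$ be the subgradient of (4) obtained by differentiating each absolute value to its sign. Its block $g_I$ depends only on $\omega$ and on the distributions along $\omega$ at four stages or fewer: $I$, its parent, its sibling and its right child. We call these the *neighbors* of $I$.

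The costs contribute at most $1$ to an entry of $g_I$. The defect of $I$ contributes at most $\Lambda|I|/2$. The parent's defect contributes at most $3\Lambda|I|$, because a parent is at most three times as long as its child. Hence
$$\|g_I\|_\infty\le4\Lambda|I|.\tag{5}$$
For $\varepsilon\in(0,1)$, set
$$\eta=\frac{\varepsilon}{8\Lambda(L+1)},\qquad K=\left\lceil\frac{(L+1)\ln n}{\eta^2}\right\rceil=O\!\left(\frac{\kappa^2\log^5T\,\log n}{\varepsilon^2\delta^2}\right).\tag{6}$$

> **BOX 1. A nested-stage algorithm for adaptive CFO**
>
> **Profile.** Let $y^1_I(h)$ be uniform on $Z_I$. To obtain $y_I^{k+1}(h)$, simulate a scenario $\omega^{I,h,k}$ given $h$. Recursively obtain $y^k$ along this scenario at the neighbors of $I$, and set
> $$y_I^{k+1}(h)(z)\ \propto\ y_I^k(h)(z)\left(1-\eta\,\frac{g_I(y^k,\omega^{I,h,k})(z)}{4\Lambda|I|}\right).$$
> Values are computed only when requested, and are then stored. Use the profile $\bar y=\frac1K\sum_{k=1}^Ky^k$ as $y$ below.
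>
> **Itinerary.** Call Walk$([0,T],z_0)$. In Walk$(I,\sigma)$, the tuple $\sigma$ is the restriction of a plan to $\mathcal A(I)$ and ends with the current state. Let $y_I(\cdot\mid\sigma)$ be the conditional law of the last checkpoint. If $\sigma$ has mass zero, use a point mass at any $z$ with $(\sigma,z)\in Z_I$.
>
> 1. If $I=[t-1,t]$, draw $z\sim y_I(\cdot\mid\sigma)$, append the move $e_t=(\sigma_{t-1},z)$, and return $z$.
> 2. Otherwise, let $s=$ Walk$(I^-,\sigma)$ and $z'=$ Walk$(I^+,(\sigma,s))$. Define $\mu=\sum_{s'}y_{I^-}(s'\mid\sigma)\,y_{I^+}(\cdot\mid\sigma,s')$.
> 3. With probability $\min\{1,\,y_I(z'\mid\sigma)/\mu(z')\}$, return $z'$.
> 4. Otherwise, draw $z$ with probability proportional to $(y_I(z\mid\sigma)-\mu(z))_+$. Append a shortest sequence of *repair moves* from $z'$ to $z$, and return $z$.
>
> Let $X_t$ be the number of repair moves after $e_t$ and before any $e_{t+1}$, and let $X=\sum_tX_t$.
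>
> **Driving.** Start with lag $\ell=0$. For $t=1,\dots,T$:
>
> 1. Make $e_t$, hurried if $\ell>0$, and set $\ell\leftarrow\max\{\ell-\delta,0\}$.
> 2. If $\ell+X_t\le\delta(T-t)$, make the $X_t$ repair moves unhurried and set $\ell\leftarrow\ell+X_t$.
> 3. Otherwise, abandon the itinerary. Complete any plan whose state at index $t$ is the current state, hurrying until the lag is zero, and stop.

The first two statements give the quality of the profile and the cost of computing it.

**Lemma 1.** *In expectation over the simulations, $F(\bar y)\le\mathrm{OPT}+\varepsilon T$.*

**Proposition 1.** *Over the whole trip, Box 1 uses at most $2T\cdot4^K$ simulator calls and $\exp(O(K))$ elementary operations on numbers and signals.*

The next two hold for every profile and every fixed scenario.

**Lemma 2.** *The move $e_t$ and the repairs following it depend on the scenario only through $\omega_t$. In expectation over the draws in Walk,*
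$$\mathbb E\sum_tc_t(e_t,\omega)\le\sum_t\big\langle c_t(\cdot,\omega),y_{[t-1,t]}\big\rangle+2D(y,\omega),\qquad \mathbb EX\le4\kappa L\,D(y,\omega).$$

**Lemma 3.** *Driving uses no signal before it arrives, and ends at the destination at time $T$. The trip consists of some of the moves $e_t$, each made exactly in slot $t$, and at most $(1+1/\delta)X$ other moves.*

Together they give our main result.

**Theorem 2.** *Consider any $\kappa$-recoverable model, any scenario distribution, and a truck with speed margin $\delta$. For every $\varepsilon\in(0,1)$, the policy in Box 1 is feasible and has expected footprint at most $\mathrm{OPT}+\varepsilon T$. It uses*
$$\exp\!\big(O(\kappa^2\varepsilon^{-2}\delta^{-2}\log^5T\,\log n)\big)$$
*simulator calls and elementary operations.*

If $\mathrm{OPT}\ge\gamma T$, this is a $(1+\varepsilon/\gamma)$-approximation.

For a fleet, consider $m$ trucks with a common horizon $T$ and margin $\delta$. Each has its own $\kappa$-recoverable model with at most $n$ states. There are $M$ grid regions, and a move $e$ draws energy $w_\rho(e)\ge0$ from region $\rho$, with $\sum_\rho w_\rho(e)\le1$. A total load $W$ on region $\rho$ during slot $t$ emits $\Gamma_{t,\rho}(W,\omega)$. These functions are convex, nondecreasing and 1-Lipschitz in $W$, and the simulator supplies their subgradients. Let $\mathrm{OPT}_m$ be the least expected emission of any coordinated adaptive choice of plans.

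**Corollary 1.** *There is a fleet policy, feasible for every truck, with expected emission at most*
$$\mathrm{OPT}_m+\varepsilon mT+\tfrac12T\sqrt{Mm}.$$
*It uses $M\,(m+3)^{O(K)}$ simulator calls and elementary operations, with $K$ as in (6).*

### Discussion on model limitation

**Benchmark.** We compare with the optimum of the discretized model for a truck that cannot hurry. Finer slots increase $R$, and hence our bound on $\kappa$. A hard cap on the number of stops, as in ref. [1], can destroy recoverability and is not imposed.

**Uncertainty.** Only emissions are uncertain. Random travel times, random energy use and charger queues are not covered, and the simulator is assumed exact.

**Running time.** The bound is asymptotic. The value of $K$ in (6) is too large for Box 1 to be run as written.

## References

1. Su, J., Lin, Q. & Chen, M. Optimizing carbon footprint in long-haul heavy-duty E-Truck transportation. *Nat. Commun.*, doi:10.1038/s41467-025-64792-2 (2025).
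2. Su, J., Lin, Q., Chen, M. & Zeng, H. Minimizing carbon footprint for timely e-truck transportation: hardness and approximation algorithm. *Proc. IEEE CDC*, 7773–7778 (2023).
3. Ashvinkumar, V. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337.
4. Orfanoudakis, S. et al. Learning to route electric trucks under operational uncertainty. arXiv:2604.26566.
5. Lechowicz, A. et al. Learning-augmented competitive algorithms for spatiotemporal online allocation with deadline constraints. arXiv:2408.07831.
6. Kearns, M., Mansour, Y. & Ng, A. Y. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* **49**, 193–208 (2002).
7. Shapiro, A. On complexity of multistage stochastic programs. *Oper. Res. Lett.* **34**, 1–8 (2006).
8. Chen, Y. & Goldberg, D. A. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.
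9. Cetin, S., Chen, Y. & Goldberg, D. A. Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.
10. Zhang, J. & Jaillet, P. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
11. Kalyanasundaram, B. & Pruhs, K. Speed is as powerful as clairvoyance. *J. ACM* **47**, 617–643 (2000).
12. Savitch, W. J. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* **4**, 177–192 (1970).
13. Sherali, H. D. & Adams, W. P. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* **3**, 411–430 (1990).
14. Arora, S., Hazan, E. & Kale, S. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.* **8**, 121–164 (2012).
15. Dyer, M. & Stougie, L. Computational complexity of stochastic programming problems. *Math. Program.* **106**, 423–432 (2006).
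16. Condon, A., Feigenbaum, J., Lund, C. & Shor, P. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.* **26**, 369–400 (1997).
17. Shamir, A. How to share a secret. *Commun. ACM* **22**, 612–613 (1979).
18. Shamir, A. IP = PSPACE. *J. ACM* **39**, 869–877 (1992).
19. Shen, A. IP = PSPACE: simplified proof. *J. ACM* **39**, 878–880 (1992).

## Supplementary Information

### 1. Proof of Theorem 1

**The network.** Choose a prime $q$ with $30H+11\le q\le60H+22$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree at most 3. We will choose maps $\Psi_i:\mathcal P\times\mathbb F_q\to\mathbb F_q$ for $1\le i\le H$. For $x\in\mathbb F_q^2$, define the polynomial fingerprint
$$\phi(x,u,r)=(r,\ x_1+x_2r+ur^2).$$

Layer 0 contains only the origin, the pair $((0,0),1)$. For $1\le i\le H$, layer $2i-1$ contains all triples $(x,u,p)\in\mathbb F_q^2\times\mathbb F_q\times\mathcal P$, and layer $2i$ contains all pairs $(x,a)\in\mathbb F_q^2\times\mathbb F_q$. Two-way roads join:

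- $(x,a)$ in layer $2i-2$ to $(x,u,p)$ in layer $2i-1$ whenever $\Psi_i(p,u)=a$;
- $(x,u,p)$ in layer $2i-1$ to $(\phi(x,u,r),p(r))$ in layer $2i$ for every $r\ne0$;
- every node of layer $2H$ to the first node of a path occupying layers $2H+1,\dots,4H$, whose last node is the destination.

Each road takes one move and one unit of energy. Every node can charge one unit per move, and nodes in layer $2H$ can also charge two. The battery holds $2H$ units and starts full. Thus $n=H^{O(1)}$.

A feasible trip has at most $T=5H$ moves, since $T/(1-\delta)<T+1$. It needs at least $4H$ driving moves, hence at least $2H$ units of charge and $H$ charging moves. It therefore crosses the layers in order and charges $2H$ units at a single node of layer $2H$.

A driving move is undone by charging one unit, driving back and charging one unit. A two-unit charge is undone by driving to a neighbor and back. The model is therefore 4-recoverable.

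**The forecasts.** Let $r_1,\dots,r_H$ be independent and uniform on $\mathbb F_q\setminus\{0\}$, and let $\xi_{2i}=r_i$. A *labeling* assigns $u_h\in\mathbb F_q$ and $P_h\in\mathcal P$ to each sequence $h$ of fewer than $H$ draws. Put $x(\emptyset)=(0,0)$, $x(h,r)=\phi(x(h),u_h,r)$ and $a(h,r)=P_h(r)$. We require
$$\Psi_{|h|+1}(P_h,u_h)=a(h)\qquad\text{for }0<|h|<H.\tag{S1}$$

As $h$ runs through the prefixes of the draws, the triples $(x(h),u_h,P_h)$ and pairs $(x(h),a(h))$ form a *reference route* through layers $1,\dots,2H$. Its last node is the clean station, announced by $\xi_{2H+1}$. The other signals are empty. Charging at the clean station emits nothing, and charging elsewhere emits $1/2$ per unit.

If $\Psi_1(P_\emptyset,u_\emptyset)=1$, the reference route is joined to the origin. Its node in layer $j$ is determined by $\omega_j$, so $\mathrm{OPT}=0$.

Now fix the labeling and consider a truck that is off the reference route. A triple determines its predecessor, so by (S1) the truck cannot rejoin the route on entering an odd layer.

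Suppose instead that it is at $(x,u,p)\ne(x(h),u_h,P_h)$ in layer $2i-1$. The move into this layer began by time $2i-2$, before $r_i$ arrived. To rejoin in layer $2i$, the truck must take the road with $r=r_i$, and both
$$\phi(x,u,r_i)=\phi(x(h),u_h,r_i)\quad\text{and}\quad p(r_i)=P_h(r_i)$$
must hold. At least one of these is a nontrivial polynomial equation of degree at most 3 in $r_i$. Rejoining thus has probability at most $3/(q-1)$.

Consequently, if the first move reaches the reference route with probability at most $1/q$, the expected footprint is at least
$$H\left(1-\frac{3H+1}{q-1}\right)\ge0.9H=0.18\,T.\tag{S2}$$
The same conclusion holds on averaging over a random labeling.

**Part (a).** Take $\Psi_1\equiv1$ and $\Psi_i(p,u)=p(0)$ for $i\ge2$. Restrict to labelings with all $u_h=0$ and $\deg P_h\le1$. These form a vector space, and each has $\mathrm{OPT}=0$. Choose one uniformly, and call $P_\emptyset(0)$ its secret.

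We claim that, for every set $Q$ of fewer than $2^H$ complete sequences of draws, some labeling has secret 1 and $a=0$ on $Q$. Use induction on the height of the tree of draws, regarding a leaf's value as its secret. At height 0, $Q$ is empty. At height $j\ge1$, at most one child $r^*$ has at least $2^{j-1}$ members of $Q$ in its subtree. If there is none, choose $r^*$ arbitrarily. Put $P(r)=1-r/r^*$ at the root, and label the subtree of $r^*$ by zeros. Below every other child $r$, use $P(r)$ times the labeling given by induction. This proves the claim.

The fingerprints $x(h)$ do not depend on the labeling. Each simulator call therefore reveals at most one value $a(h)$ with $|h|=H$. Fix the random draws of the algorithm and simulator, and let $Q$ be the set of sequences revealed before the first move. Adding any multiple of the labeling from the claim preserves the entire transcript and shifts the secret by that multiple.

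The secret is thus uniform given the transcript. The first move selects $P_\emptyset$ with probability at most $1/q$, so (S2) holds on average, and hence for some labeling.

**Part (b).** We use Shen's arithmetization [19]. Deciding a quantified Boolean formula in conjunctive normal form is PSPACE-hard. We may assume that each variable occurs at most three times. To arrange this, replace its occurrences by innermost existential copies, tied to it by a cycle of implications.

Let the variables be $v_1,\dots,v_\nu$ and put $H=\nu(\nu+1)$. Writing $\neg v_j$ as $1-v_j$, let
$$G_H=\prod_{\text{clauses}}\Big(1-\prod_{\lambda\in\text{clause}}(1-\lambda)\Big).$$
For a polynomial $G$, let $G^0$ and $G^1$ be its restrictions to $v_j=0$ and $v_j=1$. The universal, existential and linearizing operators on $v_j$ send $G$ to
$$G^0G^1,\qquad1-(1-G^0)(1-G^1),\qquad(1-v_j)G^0+v_jG^1.$$
Apply the quantifiers from the inside out, linearizing all $\nu$ variables before each. This produces $G_{H-1},\dots,G_0$. Each $G_i$ has degree at most 3 in each variable, and $G_0$ is the constant truth value of the formula.

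Suppose the operator taking $G_i$ to $G_{i-1}$ acts on variable $j(i)$. According to its type, let $\Psi_i(p,u)$ be
$$p(0)p(1),\qquad1-(1-p(0))(1-p(1)),\qquad(1-u)p(0)+up(1).$$
These maps are onto, so a plan exists.

Put $v(\emptyset)=0\in\mathbb F_q^\nu$. For $|h|=i-1$, let $v(h,r)$ be $v(h)$ with coordinate $j(i)$ replaced by $r$. Set $u_h=v(h)_{j(i)}$ and $P_h(r)=G_i(v(h,r))$. Then
$$\Psi_i(P_h,u_h)=G_{i-1}(v(h)),$$
which gives (S1). For $|h|=H$, the clean station $(x(h),G_H(v(h)))$ is computable in polynomial time.

If the formula is true, then $\Psi_1(P_\emptyset,u_\emptyset)=1$ and $\mathrm{OPT}=0$. If it is false, the reference route is not joined to the origin, and (S2) holds for every feasible policy. ∎

### 2. Proof of Lemma 1

We use the following consequence of Theorem 2.1 in ref. [14]. Let $\eta\le1/2$ and $\lambda^1,\dots,\lambda^K\in[-1,1]^Z$. Let $p^1$ be uniform and $p^{k+1}(z)\propto p^k(z)(1-\eta\lambda^k(z))$. Then, for every distribution $p^*$,
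$$\sum_{k=1}^K\langle\lambda^k,p^k-p^*\rangle\le\eta K+\frac{\ln|Z|}{\eta}.\tag{S3}$$

Imagine all samples $\omega^{I,h,k}$ drawn in advance, independently of each other and of the actual scenario. Since values are stored, Box 1 merely reveals entries of this table. Each $y^k$ is a profile determined by the samples with index below $k$.

Both $y_I^k$ and $y_I^*$ depend on the scenario only through $\omega_b$, and $\omega^{I,h,k}$ has the law of $\omega$ given $\omega_b=h$. The subgradient inequality therefore gives
$$\mathbb EF(y^k)-F(y^*)\le\sum_{I=[a,b]}\sum_h\Pr(\omega_b=h)\ \mathbb E\big\langle g_I(y^k,\omega^{I,h,k}),\ y_I^k(h)-y_I^*(h)\big\rangle.$$
For fixed $I$ and $h$, (5), (6) and (S3) bound the sum of these inner products over $k$ by $8\Lambda|I|\eta K$. Also $\sum_I|I|\le(L+1)T$. By convexity,
$$\mathbb EF(\bar y)-\mathrm{OPT}\le8\Lambda\eta(L+1)T=\varepsilon T.\qquad∎$$

### 3. Proof of Proposition 1

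Let $N_k$ be the largest number of calls needed to obtain $y_I^1(h),\dots,y_I^k(h)$ for one pair $(I,h)$. A stage has at most four neighbors, including itself. Hence $N_1=0$ and $N_{k+1}\le1+4N_k$, so $N_K\le4^K$. The trip needs $\bar y_I$ at one history for each of the $2T-1$ stages.

The sets $Z_I$, the repairs and the completions of plans are found by searching the graph of states or its time expansion. Each update and each step of Walk takes $n^{O(L)}$ operations, apart from looking up stored values. Since $T$, $n^L$ and the number of stored values are all $\exp(O(K))$, so is the total. ∎

### 4. Proof of Lemma 2

The move $e_t$ and the repairs following it use only stages that end by time $t$. This proves the first assertion.

Fix the scenario. By induction on $|I|$, Walk$(I,\sigma)$ returns a state with law $y_I(\cdot\mid\sigma)$, whatever happened before the call. For a leaf this is immediate. For an internal stage, $z'$ has law $\mu$ by induction, and steps 3 and 4 form the maximal coupling of $\mu$ with $y_I(\cdot\mid\sigma)$. In particular, given $\sigma$, a repair occurs with probability $\mathrm{TV}(\mu,y_I(\cdot\mid\sigma))$.

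Let $p_I$ be the law of the input $\sigma$ to stage $I$. Let $q_I$ be the joint law of $\sigma$ and the returned state. Since $q_I$ and $y_I$ use the same conditional law for the last checkpoint,
$$d_I:=\mathrm{TV}\big(p_I,\,y_I|_{\mathcal A(I)}\big)=\mathrm{TV}(q_I,y_I).$$

At the root, $d_I=0$. For an internal stage, $p_{I^-}=p_I$ and $p_{I^+}=q_{I^-}$. Taking marginals does not increase total variation. Comparing both with $y_{I^+}$ therefore shows that $y_I$ and $y_{I^-}$ have marginals on $\mathcal A(I)$ within $\Delta_I$ of each other. By (2) and (3),
$$d_{I^-}\le d_I+\Delta_I,\qquad d_{I^+}\le d_{I^-}+\Delta_I\le d_I+2\Delta_I.$$
Hence $d_I\le2\sum_{J\supsetneq I}\Delta_J$, where $J$ ranges over the proper ancestors of $I$. A stage $J$ contains $|J|$ slots, so
$$\sum_{t=1}^Td_{[t-1,t]}\le2D(y,\omega).\tag{S4}$$
Costs lie in $[0,1]$, so (S4) gives the first inequality.

The probability of a repair at $I$ is the total variation distance between the laws of $(\sigma,z')$ and of $\sigma$ with the returned state. It is therefore
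$$\mathrm{TV}\big(q_{I^+}|_{\mathcal C(I)},\,q_I\big)\le d_{I^+}+\Delta_I+d_I\le2d_I+3\Delta_I\le4\sum_{J\supseteq I}\Delta_J.$$

Both $(\sigma,z')$ and $(\sigma,z)$ belong to $Z_I$. They extend to plans that agree at the start of $I$, so the repair has at most $\kappa|I|$ moves. The internal stages contained in $J$ have total length at most $L|J|$. With all sums over internal stages,
$$\mathbb EX\le4\kappa\sum_I|I|\sum_{J\supseteq I}\Delta_J\le4\kappa L\sum_J|J|\Delta_J.\qquad∎$$

### 5. Proof of Lemma 3

The lag is always a nonnegative multiple of $\delta$, and $e_t$ starts at time $t-1+\ell$. By Lemma 2, the signals it needs have arrived. If $\ell=0$, the move occupies exactly slot $t$.

By induction, the lag is at most $\delta(T-t+1)$ just before $e_t$, and at most $\delta(T-t)$ just after it. The state reached by $e_t$ is the state at index $t$ of some plan. A completion therefore exists, and its $T-t$ moves suffice to remove the lag. If the itinerary is never abandoned, the test at $t=T$ forces $\ell=X_T=0$. In both cases the trip ends at the destination at time $T$.

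At most $X$ repair moves are made. If the itinerary is never abandoned, exactly $X/\delta$ of the moves $e_t$ are hurried.

Suppose it is abandoned at step $t$ with lag $\ell$. The number of hurried moves so far is $(\sum_{s<t}X_s-\ell)/\delta$. The number of remaining moves is $T-t<(\ell+X_t)/\delta$. Their sum is at most $X/\delta$, where $X$ counts the repairs of the full itinerary. ∎

### 6. Proof of Theorem 2

Lemma 3 gives feasibility, and Proposition 1 with (6) gives the running time. Fix the scenario and the table of simulations. Every move emits between 0 and 1. By Lemmas 2 and 3, the expected footprint is therefore at most
$$\sum_t\big\langle c_t(\cdot,\omega),\bar y_{[t-1,t]}\big\rangle+\big(2+4\kappa L(1+1/\delta)\big)D(\bar y,\omega).$$
Since $\kappa,L\ge1$ and $\delta\le1/2$, the coefficient of $D$ is at most $7\kappa L/\delta=\Lambda$. The expression is thus at most $f(\bar y,\omega)$. The table is independent of the scenario, so averaging and applying Lemma 1 gives $\mathrm{OPT}+\varepsilon T$. ∎

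### 7. Proof of Corollary 1

Give truck $i$ its own profile $y^{(i)}$. Define $\bar W_{t,\rho}=\sum_i\langle w_\rho,y^{(i)}_{[t-1,t]}\rangle$, and replace $f$ by
$$\sum_{t,\rho}\Gamma_{t,\rho}(\bar W_{t,\rho},\omega)+\Lambda\sum_iD(y^{(i)},\omega).$$
This function is convex, and its expectation is $\mathrm{OPT}_m$ at the point masses of an optimal fleet policy.

The first sum contributes subgradient entries in $[0,1]$, so (5) still holds. The proof of Lemma 1, summed over the trucks, gives error $\varepsilon mT$. An update at a leaf also reads the same leaf of each other truck. The branching factor in Proposition 1 is therefore at most $m+3$, which gives the stated running time.

Fix the scenario and profiles, and run Walk independently for each truck. Let $W_{t,\rho}=\sum_iw_\rho(e_t^{(i)})$. Monotonicity and the Lipschitz condition give
$$\Gamma_{t,\rho}(W_{t,\rho})\le\Gamma_{t,\rho}(\bar W_{t,\rho})+(W_{t,\rho}-\mathbb EW_{t,\rho})_++(\mathbb EW_{t,\rho}-\bar W_{t,\rho})_+.$$

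Each $W_{t,\rho}$ is a sum of independent variables in $[0,1]$, so its variance is at most its mean. The middle term thus has expectation at most $\frac12\sqrt{\mathbb EW_{t,\rho}}$. Since $\sum_\rho\mathbb EW_{t,\rho}\le m$, these expectations sum over $\rho$ to at most $\frac12\sqrt{Mm}$.

Since $w_\rho\ge0$ and $\sum_\rho w_\rho\le1$, the last terms sum over $\rho$ to at most $\sum_id^{(i)}_{[t-1,t]}$. By (S4), their total over all slots is at most $2\sum_iD(y^{(i)},\omega)$.

Finally, apply Lemma 3 to each truck. Omitting a move $e_t^{(i)}$ from its slot cannot raise emissions. Each other move adds at most one unit of load in total, and so at most one unit of emission. As in the proof of Theorem 2, the penalty covers these moves and the last terms above. Averaging completes the proof. ∎
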